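# THE RATE PAST SEPARATION: WHY DEFINABLE NETWORKS WITH A LINEAR HEAD CONVERGE IN DIRECTION AND FOLLOW $1/k$ FOR ALMOST ALL LOG TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Once a network separates its training data, its cross-entropy loss is expected to fall at the rate $R(k)\approx1/k$ whatever the architecture. Existing arguments assume that the network is homogeneous or nearly so in all its weights, or they assume that the late dynamics settle. We remove both assumptions. Our networks are definable in an o-minimal structure, have polynomially bounded slopes, and are homogeneous in one block of weights, such as a linear last layer. This includes transformers with softmax attention, GELU and layer normalisation.

Start gradient flow at a loss below $(\log2)/n$. We prove that the weights converge in direction, and that their norm follows one of finitely many growth laws fixed by the network and the data. We also prove that $kR(k)\to1$ outside a set of density zero in log time. The same holds for gradient descent at a small fixed step when the second derivatives grow polynomially. For a transformer with a final normalisation and an untied, bias-free unembedding, the loss outside that set is asymptotic to a constant over $k\log k$, at every depth.

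These results rest on the gradient conjecture at infinity, which we prove for every definable locally Lipschitz loss that is bounded below. Examples show that the $1/k$ law can fail without the head and without definability. We do not prove that the exceptional set is bounded.

## 1 INTRODUCTION

The late loss curve of a classifier can be described without knowing what its hidden layers do. Anonymous (2027) forecast training curves from the spectrum of the initial Gauss–Newton operator, and find that at cross-entropy the spectrum is the wrong tool. On their 42 runs, 24 of them transformers, the spectral forecast errs by $0.47$ decades. The curve $R=1/k$, which uses nothing about the model, errs by $0.052$. Their Theorem 23 explains this on the supposition that one constant per example settles during training.

That supposition is the difficult part. A transformer's features can keep moving after separation, and its attention logits can grow without bound. We show that the settling which the rate needs follows from two properties that can be checked on the architecture alone.

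**Setting and terms.** There are $n$ examples with classes $c_i$, logits $f_i(w)$ and weights $w\in\mathbb R^d$. The loss is
$$L(w)=\frac1n\sum_{i=1}^n\ell_i,\qquad \ell_i=\log\Big(1+\sum_{c\ne c_i}e^{-m_{ic}}\Big),\qquad m_{ic}=f_{ic_i}-f_{ic}.$$
A *gradient flow* is a locally absolutely continuous solution of $\dot w\in-\partial L(w)$ on $[0,\infty)$, where $\partial$ is the Clarke subdifferential. Its *rate* is $R=-\mathrm d\log L/\mathrm dt$. For full-batch gradient descent at step $\eta$ we put $t=\eta k$ and $R(k)=\log(L_k/L_{k+1})$. A run has *separated* when $L<(\log2)/n$.

A set $E$ of large times is *thin* if $\int_E\mathrm dt/(t\log t)<\infty$, with the corresponding sum for steps. A thin set has density zero in $\log t$. We write $A\sim B$ for $A/B\to1$.

**Contributions.** **The rate, with no hypothesis on the late dynamics** (§3). For definable networks with polynomially bounded slopes and a homogeneous head, $tR\to1$ outside a thin set after separation. The weight norm then gives the constant in the loss.

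**Convergence in direction for definable losses** (§4). A gradient flow that escapes to infinity, and does not pause at critical points, has a limiting direction. This needs only a definable, locally Lipschitz loss that is bounded below. It needs no homogeneity and no separation.

**Two limits of the law** (§5). Without a head, $tR$ can converge to any number in $(0,1)$. Without definability, it can stay away from $1$ for a positive share of log time.

**Related work.** Soudry et al. (2018) proved the $1/t$ law for linear predictors. Lyu & Li (2020) proved $L=\Theta(t^{-1}(\log t)^{2/H-2})$ for networks homogeneous of degree $H$. Ji & Telgarsky (2020) proved that definable homogeneous networks converge in direction, and that their gradients align when these are locally Lipschitz. Kunin et al. (2023) allow different blocks to scale differently, and assume that the normalised weights converge. The nearest learning result is that of Cai et al. (2025), who obtain directional convergence from an approximate Euler identity in all the weights. We ask for no scaling property outside the head. Our Lemma 12 is Lyu and Li's smoothed-margin argument applied to one block.

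In geometry, Kurdyka et al. (2000) proved Thom's gradient conjecture: an analytic gradient trajectory approaches its limit along a definite secant. Kurdyka & Parusiński (2006) extended it to polynomially bounded o-minimal structures, and to all o-minimal structures in the plane. Grandjean (2007) treated semialgebraic functions at infinity. Cross-entropy contains the unrestricted exponential, so these theorems do not cover it in general dimension.

We borrow three ideas from that literature. Comparing the function with a profile of the radius goes back to the first two of those papers. Measuring length along a curve of nearly smallest slope goes back to Kurdyka (1998). Bounding the speed of a moving definable set by selecting curves is used by Daniilidis & Drusvyatskiy (2017). The step that removes polynomial boundedness is the two-stage construction in Lemma 10.

## 2 The two hypotheses

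**Definability.** Fix an o-minimal expansion of the real field that contains $\exp$. This is a collection of sets that includes the algebraic sets and the graph of $\exp$. It is closed under products, Boolean operations and projections, and its subsets of the line are finite unions of points and intervals. A function is *definable* when its graph is in the collection.

One such structure contains both $\exp$ and the Gaussian distribution function (Wilkie, 1996; Speissegger, 1999). It therefore contains every finite network built from linear maps, products, ReLU, GELU, SiLU, softmax and layer normalisation. Kratsios et al. (2026) catalogue such architectures. The sine function on the whole line is not definable.

**The head.** A network has a *head of degree* $H\ge1$ if its weights split as $w=(a,\theta)$ with
$$f(\lambda a,\theta)=\lambda^Hf(a,\theta)\qquad(\lambda>0).\tag{1}$$
A linear last layer with its bias is a head of degree one. All of $w$ is trained.

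## 3 The rate past separation

**Theorem 1** (Direction, growth and rate, proved in App. A.5)**.** *Let the logits be definable and have a head of degree $H\ge1$. Suppose that their Lipschitz constant on the ball of radius $r$ is at most polynomial in $r$, and that $\|f(w)\|\le C(1+\|w\|)^p$. Then every gradient flow with $L(w_0)<(\log2)/n$ has $\log(1/L)\sim\log t$, and the following hold.*

*(i) The direction $w/\|w\|$ traces a curve of finite length and converges to a unit vector $\bar w$.*

*(ii) $\|w\|\sim\psi(\log t)$, where $\psi$ belongs to a finite list of definable functions that depends only on the network and the data. Moreover $s\psi'(s)/\psi(s)\to1/D$ for some $D\in[H,p]$.*

*(iii) As $t\to\infty$ outside a thin set,*
$$tR\to1,\qquad L\sim\frac{\|w\|^2}{D^2\,t\log^2t},\qquad \frac{\dot w}{\|\dot w\|}\to\bar w.\tag{2}$$

*Suppose also that the logits are $C^2$ with polynomially bounded second derivatives. Then each such $w_0$ has an $\eta_0>0$ for which the same conclusions hold for gradient descent at every fixed $\eta\le\eta_0$. There $t=\eta k$, and $kR(k)$ and $-\nabla L(w_k)$ replace $tR$ and $\dot w$.*

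The number $D$ acts as a degree of homogeneity for a network that has none. Anonymous (2027) score a forecast by its median rate error in log time. By (2), that score tends to zero for the forecast $R=1/k$ as the window grows.

By a *transformer* we mean a finite composition of linear maps, products, residual sums, softmax, GELU or SiLU, and layer or RMS normalisation with a positive stabilising constant. Its logits are $A(\mathsf g\odot\varphi+\mathsf b)$. Here $\varphi$ is the last normalised hidden state, $\mathsf g$ and $\mathsf b$ are its gain and optional bias, and $A$ is the unembedding.

**Corollary 2** (Transformers, proved in App. A.5)**.** *Theorem 1 applies to every transformer, for the flow and for descent. Suppose $A$ is not tied to any other weight. Then $D=2$, and $\log(1/L)/\|w\|^2$ converges to a number $\Gamma>0$ from a finite set fixed by the network and the data. Outside a thin set,*
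$$L\sim\frac1{4\Gamma\,t\log t}.\tag{3}$$

In a homogeneous network the power of the logarithm depends on the depth. In (3) the depth, the attention pattern and the data affect only $\Gamma$.

For these untied transformers the supposition of Anonymous (2027) fails, although the law survives. Their per-example constants average to a quantity comparable to $\|\nabla L\|^2/L^2$. By Lemma 12 this grows at least like $\log t$, so the constants cannot all converge to finite limits.

## 4 Direction, and the clock it sets

### 4.1 EVERY ASCENT PATH HAS A LIMITING DIRECTION

We index a run by its *depth* $s=\log(1/L)$, which separates its route from its speed. Let $q$ be definable and locally Lipschitz on a definable open set $U\subset\mathbb R^d$. In Theorem 1, $q=-\log L$. Put
$$Z=\big\{(x,v):x\in U,\ x\ne0,\ v\ne0,\ v/\|v\|^2\in\partial q(x)\big\}.$$
Thus $v$ is the velocity of a gradient curve that gains one unit of $q$ per unit time. At a point of $Z$, let $\Pi$ be the orthogonal projection onto $\mathbb Rv$, and let $P=I-\Pi$.

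An *ascent path* is a locally absolutely continuous curve $x:[s_0,\infty)\to U$ with $q(x(s))=s$ and $\|x(s)\|\to\infty$. For almost every $s$ it must satisfy
$$x'=v+e,\qquad (x,v)\in Z,\qquad e\perp v,\qquad\|e\|\le\|v\|/\|x\|,\tag{4}$$
with $v$ measurable. The error $e$ will absorb the discreteness of gradient descent. A *scale* is a definable function $\psi(s)$ that tends to $+\infty$.

**Theorem 3** (The gradient conjecture at infinity, proved in Apps. A.2 and A.3)**.** *There is a finite list of scales, depending only on $q$, with the following property. For every ascent path some $\psi$ in the list makes $\xi=x/\psi(s)$ converge to a unit vector, along a curve whose tail has finite length. With $\tau=P\xi$,*
$$\int^\infty\|\tau\|\,\mathrm d\log\psi<\infty,\qquad \frac v{\psi'}=\xi-\tau+o(1).\tag{5}$$

After division by $\psi$, the level sets of $q$ move at an integrable speed, and the path slides along them in the direction $-\tau$. Sliding lowers $\|\xi\|^2$, which bounds $\int\|\tau\|^2$. Finite length needs $\int\|\tau\|$. The danger is that the slow motion of the level sets repeatedly returns the path to a place from which it can slide again. Lemma 10 excludes this.

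### 4.2 THE ROUTE FIXES THE CLOCK

**Theorem 4** (Any definable loss, proved in App. A.4)**.** *Let $L:\mathbb R^d\to\mathbb R$ be definable, locally Lipschitz and bounded below. Let $w$ be a gradient flow with $\|w\|\to\infty$ and $\dot w\ne0$ almost everywhere. Write $L_\infty$ for its limiting loss, $s=-\log(L-L_\infty)$ and $R=\dot s$.*

*Then $w/\|w\|$ converges, and $\|w\|\sim\psi(s)$ for a scale from a finite list depending only on $L$ and $L_\infty$. Put $\mu=\lim\psi'/\psi\in[0,\infty]$ and $\gamma=1/(1+2\mu)$. Then $tR\to\gamma$ outside a set of depths of finite $\mathrm d\log\psi$-measure. If $\gamma<1$, then with no exceptional set*
$$L-L_\infty=t^{-\gamma+o(1)},\qquad\|w\|=t^{(1-\gamma)/2+o(1)}.\tag{6}$$

A loss exponent below one therefore requires polynomial growth of the weights. A head prevents that growth. After separation it forces $\|w\|=O(s)$, so $\mu=0$ and $\gamma=1$. This is why the rate does not depend on the model.

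## 5 Two limits of the law

**Proposition 5** (Neither hypothesis can be dropped, proved in App. A.6)**.** *There are smooth two-class models on one example, with polynomially bounded derivatives, whose separated gradient flows behave as follows.*

*(a) For each $\gamma\in(0,1)$, a definable model without a head has $tR\to\gamma$.*

*(b) A model with a linear head that is not definable has $|tR-1|\ge\epsilon$ on a set of positive lower density in log time, for some $\epsilon>0$.*

## 6 Conclusion

Definability gives a diverging gradient flow a limiting direction and one of finitely many growth laws. The growth law sets the exponent of the loss. For the networks of Theorem 1, a head and separation fix that exponent at one, and the rate follows $1/k$ outside a thin set. For transformers this proves, in the log-time sense in which it was scored, the law that Anonymous (2027) observed. Whether late bursts in the rate can recur forever is left open here (App. B).

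## A THE NUMBERED RESULTS, PROVED

Statements along a path hold almost everywhere and for large values of its parameter. "Integrable" means integrable at $+\infty$. Subscripts $s,\ell,u,F$ denote partial derivatives.

### A.1 The tools

We use four standard facts (van den Dries, 1998).

- **Monotonicity.** A definable function of one variable is eventually $C^2$ and monotone, so it has a limit in $[-\infty,\infty]$. If it is bounded, its derivative is absolutely integrable. If it is integrable, it tends to zero.
- **Choice.** A definable family of nonempty sets has a definable selection.
- **Cells.** Take finitely many definable sets and functions in the plane. For large first coordinate, the plane splits into finitely many disjoint $C^1$ graphs and the open *bands* between, above and below them. Each piece lies inside or outside each set. On each band the functions defined there are $C^1$, with partial derivatives of constant sign.
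- **Uniformity.** In a definable family of uniformly bounded maps $\sigma$ from subsets of $\mathbb R$ to $\mathbb R^d$, the integrals $\int\|\sigma'\|$ are uniformly bounded. This holds because the number of monotone pieces is.

We also use the chain rule of Davis et al. (2020, Theorem 5.8). Let $q$ be definable and locally Lipschitz, and let $x$ be absolutely continuous. Then, almost everywhere, $(q\circ x)'=\langle g,x'\rangle$ for every $g\in\partial q(x)$. The set $Z$ is definable, and along every $C^1$ curve in it the chain rule reads
$$\Pi\,\mathrm dx=v\,\mathrm dq.\tag{7}$$

**Lemma 6** (Integrability along curves is uniform)**.** *Let $u$ and $\phi\ge0$ be definable functions on a definable set $Y$. Suppose $\phi$ is integrable along every definable curve in $Y$ parametrised by $u\to\infty$. Then $\phi\le\omega(u)$ on $Y$ for large $u$, for some positive, definable and integrable $\omega$.*

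*Proof.* We may assume that the fibres of $u$ are eventually nonempty. If the supremum of $\phi$ over the fibre were eventually infinite, choice would give a curve with $\phi\ge1$, a contradiction. So the supremum is eventually finite. Choice gives a curve attaining at least half of it, so it is integrable. Add $e^{-u}$. □

### A.2 Every path has a scale

Fix a scale $\psi$. For large $q(x)$ define, on $Z$,
$$u=\log\psi(q),\quad \xi=\frac x\psi,\quad F=\frac{\|\xi\|^2}2,\quad \tau=P\xi,\quad \nu=\frac v{\psi'}-\Pi\xi,\quad\lambda=\langle\xi,\nu\rangle.$$
We have $\mathrm dx=\psi(\xi\,\mathrm du+\mathrm d\xi)$ and $\mathrm dq=(\psi/\psi')\,\mathrm du$. So along curves in $Z$, (7) gives
$$\Pi\,\mathrm d\xi=\nu\,\mathrm du,\qquad \mathrm dF=\langle\tau,\mathrm d\xi\rangle+\lambda\,\mathrm du.\tag{8}$$
For $K>1$, let $Z_K$ be the part of $Z$ where $1/K\le\|\xi\|\le K$. In this subsection and the next, a dot means $\mathrm d/\mathrm du$.

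**Lemma 7** (The scaled path)**.** *For each $K$ there is a positive definable integrable $\omega$ with $\|\nu\|\le\omega(u)$ on $Z_K$. It can be chosen so that every ascent path satisfies, while in $Z_K$,*
$$\|\dot\xi+\tau\|\le2\omega,\qquad\big|\dot F+\|\tau\|^2-\lambda\big|\le\omega\|\tau\|.\tag{9}$$
*Consequently $\|x\|/\psi$ converges in $[0,\infty]$.*

*Proof.* Along a definable curve in $Z_K$, (8) gives $\|\nu\|\le\|\dot\xi\|$. This is integrable because $\xi$ is bounded, so Lemma 6 gives $\omega$. Along an ascent path,
$$\dot\xi=x'/\psi'-\xi=-\tau+\nu+e/\psi'.$$
By (4), $\|e\|/\psi'\le(K+\omega)Ke^{-u}$. Enlarge $\omega$ to exceed this bound. The first inequality follows. For the second, take the inner product with $\xi$ and use $\langle\xi,e\rangle=\langle\tau,e\rangle$.

In particular $\dot F\le2K\omega$ in $Z_K$. So $\|\xi\|$ crosses any given nondegenerate compact subinterval of $(0,\infty)$ upward only finitely often, and it converges. □

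**Lemma 8** (Few radii have small $\tau$)**.** *Let $V_{u,\delta}$ be the set of values of $\|\xi\|$ at points of $Z_K$ with the given $u$ and with $\|\tau\|<\delta$. Its measure is at most $C_K\delta$. Moreover, only finitely many $b\in(0,\infty)$ are limits of $\|x\|/\psi$ along ascent paths.*

*Proof.* For each $b\in V_{u,\delta}$ choose such a point, definably in $(u,\delta,b)$. At fixed $u$, (8) gives $b=\langle\tau,\partial_b\xi\rangle$ for all but finitely many $b$. Hence $\|\partial_b\xi\|\ge1/(K\delta)$, and uniformity bounds the measure.

Let $V$ be the set of positive limits of $\|\xi\|$ along sequences in $Z$ with $u\to\infty$ and $\tau\to0$. It is definable. For fixed $\delta$ and large $u$, the set $V_{u,\delta}$ consists of a fixed number of points and intervals. Their endpoints are definable in $u$, so they converge. Thus $V\cap(1/K,K)$ has measure at most $C_K\delta$ for every $\delta$ and $K$. A definable null subset of the line is finite, so $V$ is finite.

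If $\|\xi\|\to b\in(0,\infty)$ along a path, then (9) gives $\int\|\tau\|^2\,\mathrm du<\infty$. Hence $b\in V$. □

**Lemma 9** (Finitely many scales suffice)**.** *There is a finite list of scales such that every ascent path has $\|x\|\sim\psi(s)$ for one of them.*

*Proof.* Write $r=\|x\|$ and $\ell=\log r$. On $Z$ put
$$\beta=\big(|\langle v,x\rangle|+\|v\|\big)/r^2.$$
Let $B(s,\ell)$ be the supremum of $\beta$ over the points with $q=s$ and $\log r=\ell$, where there are any. By (4), every ascent path has $|\ell'|\le B(s,\ell)$.

First, $B$ is finite on every band in its domain. Otherwise, after subdividing, take a definable curve $\ell(s)$ in a band where $B=\infty$. Every definable selection $x=e^{\ell(s)}\vartheta(s)$ above that curve has $\|v\|\le\|x'\|$ by (7), and has $\vartheta'\to0$. So eventually $\beta\le(1+e^{-\ell})(|\ell'|+1)$. But $B=\infty$ allows a selection that violates this.

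Now choose a definable point $x=e^\ell\vartheta(s,\ell)$, with its $v$, at which $\beta\ge B/2$. Here $\|\vartheta\|=1$. On a band where the selection is $C^1$, apply (7) in each variable:
$$\|v\|\le r\|\vartheta_s\|,\qquad\langle v,\vartheta+\vartheta_\ell\rangle=0.$$
Therefore
$$B\le2\|\vartheta_s\|_1\big(\|\vartheta_\ell\|_1+1/r\big).\tag{10}$$
Subdivide so that, on each band, $\|\vartheta_\ell\|_1-\frac14$ and all components of $\vartheta_s$ and $\vartheta_\ell$ have constant sign. Call the graphs $\ell_1(s),\dots,\ell_J(s)$. They depend only on $q$. A band on which $\|\vartheta_\ell\|_1>\frac14$ has height at most $8d$, because each component of $\vartheta$ is monotone in $\ell$ and lies in $[-1,1]$.

Along an ascent path each $\ell-\ell_j$ converges in $[-\infty,\infty]$. If $\ell_j\to\infty$, this is Lemma 7 for the scale $e^{\ell_j}$. Otherwise $\ell_j$ is bounded above and the limit is $+\infty$.

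Suppose none of these limits is finite. Then the path eventually stays in one band, and that band has unbounded height. So $\|\vartheta_\ell\|_1\le\frac14$ there, and (10) gives $|\ell'|\le\|\vartheta_s\|_1$ once $r\ge4$. Choose signs so that $\Theta=\sum_i\pm\vartheta_i$ has $\Theta_s=\|\vartheta_s\|_1$. Along the path,
$$\frac{\mathrm d\Theta}{\mathrm ds}\ge\|\vartheta_s\|_1-\tfrac14|\ell'|\ge\tfrac34|\ell'|.$$
As $\Theta$ is bounded, this contradicts $\ell\to\infty$.

Hence $\|x\|\sim b\,e^{\ell_j(s)}$ for some $j$ and some $b\in(0,\infty)$. Lemma 8 leaves finitely many $b$ for each $j$. □

### A.3 The scaled path has finite length

Fix an ascent path and its scale from Lemma 9. Then $\|\xi\|\to1$, and the path eventually lies in $Z_2$.

**Lemma 10** (Sliding is summable)**.** $\int^\infty\|\tau\|\,\mathrm du<\infty$.

*Proof.* We work in the plane with coordinates $(u,F)$. Let $m(u,F)$ be the infimum of $\|\tau\|$ over the points of $Z_2$ above $(u,F)$. Decompose the plane into cells. Bands outside the domain of $m$ are visited for a null set of times. By Lemma 8 the set $\{m=0\}$ contains no band, so we may take $m>0$ on the remaining bands.

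*Step 1: a coordinate that measures length.* On each band choose a definable point with $\|\tau\|\le2m$, and call its $\xi$-component $\sigma(u,F)$. Subdivide so that the selection is $C^1$ and the components of $\sigma_F$ have constant signs. At fixed $u$, (8) gives $1=\langle\tau,\sigma_F\rangle\le2m\|\sigma_F\|$. So for suitable signs the bounded definable function $h=2\sum_i\pm\sigma_i$ satisfies
$$h_F\ge1/m.\tag{11}$$
In particular $h_F\|\tau\|\ge1$ at every point of $Z_2$ above the band.

Along any definable curve of such points, (8) gives $\dot h=h_u+h_F\lambda+h_F\langle\tau,\dot\xi\rangle$. Thus
$$\frac{|h_u+h_F\lambda|}{h_F\|\tau\|}\le|\dot h|+\|\dot\xi\|,$$
and the right side is integrable. By Lemma 6 we may enlarge $\omega$ so that $|h_u+h_F\lambda|\le\omega h_F\|\tau\|$ above all the bands. With (9), the ascent path then satisfies
$$\dot h\le h_F\|\tau\|\,\big(2\omega-\|\tau\|\big).\tag{12}$$
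From here on $\omega$ is fixed.

*Step 2: a second coordinate where sliding is slow.* Subdivide once more, so that each band has either $m\ge4\omega$ or $m<4\omega$. On each band we find a bounded definable $C^1$ function $\Phi$, increasing in $F$, and an integrable $\alpha\ge0$, such that along the path
$$\dot\Phi\le-\tfrac12\|\tau\|+\alpha(u).\tag{13}$$

If $m\ge4\omega$, take $\Phi=h$. Then (11) and (12) give $\dot h\le-\frac12h_F\|\tau\|^2\le-\frac12\|\tau\|$.

If $m<4\omega$, let $F_-(u)$ be the lower edge of the band and take
$$\Phi=\frac{F-F_-(u)}{\omega(u)},\qquad\chi=\frac{\Phi_F}{h_F},\qquad\Lambda=\Phi_u-\chi h_u.$$
By (11), $0<\chi\le m/\omega<4$. Since $h$ is bounded, so is $\Phi$. Along every curve in the band, $\dot\Phi=\chi\dot h+\Lambda$. Along a definable curve this gives $|\Lambda|\le|\dot\Phi|+4|\dot h|$, which is integrable. Lemma 6 gives $|\Lambda|\le\alpha_1(u)$ on the band, with $\alpha_1$ integrable. By (12), the ascent path has
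$$\dot\Phi\le\frac{\|\tau\|(2\omega-\|\tau\|)}{\omega}+\alpha_1\le-\|\tau\|+3\omega+\alpha_1.$$
This proves (13). The new error $\alpha_1$ is additive, so it does not require another enlargement of $\omega$.

*Step 3: repeated visits to a band.* Let $\Phi_\pm(u)$ be the limits of $\Phi$ at the upper and lower edges of a band. They are bounded and definable, hence eventually continuous and of finite variation. By Dini's theorem $\Phi$ extends continuously to the edges with these values.

Fix a bounded window of times. The times spent in the band form an open subset of it. On each component, (13) bounds $\frac12\int\|\tau\|$ by the drop in $\Phi$ plus $\int\alpha$. The drops are bounded as follows.

- At most two components meet an end of the window. Each drops by at most $2\sup|\Phi|$.
- A component that starts and ends on the same edge drops by at most the variation of $\Phi_+$ or $\Phi_-$ over that component.
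- The other components cross the band. There are finitely many, since the edges are a positive distance apart on the window and $F$ is uniformly continuous there. They alternate in direction. Two consecutive crossings together drop by at most the variation of $\Phi_+$ plus that of $\Phi_-$, over the interval they span. At most one crossing is left unpaired.

The total drop is at most $6\sup|\Phi|+2\operatorname{Var}\Phi_++2\operatorname{Var}\Phi_-$, whatever the window. So $\|\tau\|$ is integrable over the times spent in each band.

*Step 4: time spent on a graph.* Let $F=F_j(u)$ be one of the graphs. Along a definable curve in $Z_2$ above it, (8) gives $|\lambda-\dot F_j|\le\|\tau\|\|\dot\xi\|$. Apply Lemma 6 to the points with $\tau\ne0$. It gives $|\lambda-\dot F_j|\le\omega_j\|\tau\|$ at those points, with $\omega_j$ integrable.

The ascent path has $\dot F=\dot F_j$ at almost every time when $F=F_j$. At those times (9) gives $\|\tau\|\le\omega+\omega_j$.

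There are finitely many bands and graphs, so the lemma follows. □

*Proof of Theorem 3.* Lemma 9 gives the list. By (9) and Lemma 10, $\int\|\dot\xi\|\,\mathrm du<\infty$, so $\xi$ converges to a unit vector. Finally $v/\psi'=\xi-\tau+\nu$, and $\|\nu\|\le\omega\to0$. □

### A.4 The clock

**Lemma 11** (From depth to time)**.** *Let an ascent path have scale $\psi$. Let $t(s)$ be increasing and locally absolutely continuous, with $t'=(1+o(1))e^s\|v\|^2$. Put $R=1/t'$ and*
$$T(s)=\int^se^{\varsigma}\psi'(\varsigma)^2\,\mathrm d\varsigma,$$
*and let $\mu,\gamma$ be as in Theorem 4. Outside a set $S$ of finite $\mathrm d\log\psi$-measure, $\tau\to0$ and $tR\to\gamma$. If $\mu<\infty$, also $t\sim T$ outside $S$. If $\mu>0$, then $\log t\sim(2+1/\mu)\log\psi$ with no exceptions.*

*Proof.* The ratios below are definable, so l'Hôpital's rule applies. It gives $\psi''/\psi'\to\mu$, then $T''/T'\to1+2\mu$, and then $T/T'\to\gamma$.

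Put $u=\log\psi$, $z=\|\tau\|^2$ and $z^*=T^{-1}\int^szT'$. By (5), $\int z\,\mathrm du<\infty$. Since $\|\xi-\tau\|^2=\|\xi\|^2-z$, it also gives
$$t'=T'\big(1-z+o(1)\big),\qquad t=T\big(1-z^*+o(1)\big).\tag{14}$$

Suppose $\mu<\infty$. The logarithmic derivative of $u'/T$ tends to $-(1+2\mu)$. Hence $\int_s^\infty u'/T\le2u'(s)/T(s)$ for large $s$. As $T'/T$ is bounded, Fubini's theorem gives $\int z^*\,\mathrm du<\infty$. Choose $\delta(s)\downarrow0$ so slowly that $\int(z+z^*)\delta^{-1}\,\mathrm du<\infty$, and let $S=\{z+z^*>\delta\}$. This set has finite measure. Outside it, (14) gives $t\sim T$ and $t/t'\to\gamma$.

If $\mu=\infty$, define $S$ from $z$ alone. Then $t\le(1+o(1))T$ gives $t/t'\to0$ outside $S$.

Finally let $\mu>0$. Then $\psi/\psi'$ is bounded and definable, so its derivative tends to zero. This gives $\psi\psi''/\psi'^2\to1$, and hence $\log\psi'\sim u$. Also $s/u\to1/\mu$. So $\mathrm dT/\mathrm du=e^s\psi\psi'$ is eventually increasing, and its logarithm is asymptotic to $(2+1/\mu)u$. This bounds $t$ from above. Since $\int_{u-1}^uz\to0$, integrating (14) over that last unit interval gives the matching lower bound. □

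*Proof of Theorem 4.* Take $q=-\log(L-L_\infty)$ on $U=\{L>L_\infty\}$. The chain rule gives $\dot L=-\|\dot w\|^2<0$ almost everywhere. So the flow stays in $U$, and $s(t)$ has a locally absolutely continuous inverse.

We have $\dot w=e^{-s}g$ with $g\in\partial q$, and $\dot s=e^{-s}\|g\|^2$. Thus $x(s)=w(t(s))$ is an ascent path with $e=0$ and $t'=e^s\|v\|^2$. Apply Theorem 3 and Lemma 11. For (6), use $s/\log\psi\to1/\mu$ and $1/(2+1/\mu)=(1-\gamma)/2$. □

### A.5 Networks with a head

Here $q=-\log L$. On the separated region define the smoothed margin
$$M=-\log(e^{nL}-1)>0.$$
As a function of the depth it satisfies $1\le\mathrm dM/\mathrm ds\le2$. Put $\epsilon(s)=\epsilon_0e^{-s/2}$, with $0<\epsilon_0\le\frac14$ so small that $\int_{s_0}^\infty3\epsilon\,\mathrm d\log M\le\log2$.

**Lemma 12** (The head bounds all the weights)**.** *Under the hypotheses of Theorem 1, let a locally absolutely continuous curve start at $w_0$. Suppose that, on an interval of time,*
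$$\|\dot w-e^{-s}g\|\le\epsilon(s)\,e^{-s}\|g\|\quad\text{for some }g\in\partial q(w).\tag{15}$$
*Then on that interval $\|w\|\le Cs^{1/H}$ and $\|g\|\ge c\,s^{1-1/H}$. The constants $c,C>0$ depend only on the network, the data and $w_0$.*

*Proof.* Every margin has $e^{-m_{ic}}\le e^{\ell_i}-1\le e^{-M}$, so $m_{ic}\ge M$. The softmax probabilities of the wrong classes of example $i$ sum to $1-e^{-\ell_i}$. By (1),
$$\frac{\mathrm d}{\mathrm d\lambda}\Big|_{\lambda=1}nL(\lambda a,\theta)\le-HM\sum_i(1-e^{-\ell_i})\le-HM(1-e^{-nL}).$$
So the derivative of $M$ in the direction $(a,0)$ is at least $HM$. This inequality passes to limits and convex combinations of gradients. Hence every element of $\partial M$ has norm at least $HM/\|a\|$.

By (15) and the chain rule, $M$ is nondecreasing. Using $(1+\epsilon)/(1-\epsilon)\le1+3\epsilon$, we also get
$$\|\dot w\|\le(1+3\epsilon)\frac{\|a\|}{HM}\,\dot M.$$
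Since $\|\dot a\|\le\|\dot w\|$, integration gives $\|a\|^H\le2\|a_0\|^HM/M_0$. Substituting this back gives $\|\dot w\|\le CM^{1/H-1}\dot M$ and $\|g\|\ge cM^{1-1/H}$. Both claims follow, as $M$ is comparable to $s$. □

**Lemma 13** (Descent is an approximate flow)**.** *Under the $C^2$ hypothesis of Theorem 1 there is an $\eta_0>0$ such that, for $\eta\le\eta_0$, the linear interpolation of gradient descent satisfies (15) at all times.*

*Proof.* The first two derivatives of $\ell_i$ in the logits are at most a constant times $\ell_i$. So $\|\nabla L\|$ and $\|\nabla^2L\|$ are at most $L\,Q(\|w\|)$ for an increasing polynomial $Q$.

Suppose (15) holds up to a time $t$ in step $k$. By Lemma 12, $\|w\|\le Cs$ and $\nabla L\ne0$ up to that time, with $C$ independent of $\eta$. Also $\|\dot w\|\le2\|\nabla L(w)\|$. Thus $0\le\dot s\le2e^{-s}Q(Cs)^2$, which is bounded. For small $\eta$ the depth has therefore risen by at most $1$ since the step began. It follows that
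$$\|\nabla L(w(t))-\nabla L(w_k)\|\le2\eta\,e^{1-s}Q(Cs)\,\|\nabla L(w(t))\|.$$
For $\eta_0$ small, the coefficient on the right is at most $\epsilon(s)/2$ for all $s\ge s_0$. The error is continuous within a step and restarts from zero at the next. So (15) cannot fail for a first time. □

*Proof of Theorem 1.* The flow satisfies (15) with zero error, and descent satisfies it by Lemma 13. The function $q$ is Lipschitz in the logits, so $\|g\|$ is at most polynomial in $\|w\|$. With Lemma 12 this gives
$$ce^{-s}\le\dot s\le Ce^{-s}s^C.$$
Hence $s\to\infty$ and $s\sim\log t$. The bound on $f$ gives $s\le C(1+\|w\|)^p$. So eventually
$$c\,s^{1/p}\le\|w\|\le Cs^{1/H}.\tag{16}$$

Index the run by $s$. The chain rule gives $x'=v+e$ with $v=g/\|g\|^2$ and $e\perp v$. By (15), $\|e\|\le2\epsilon(s)\|v\|$, and (16) then gives (4) for large $s$. So the run is an ascent path, and $t'=(1+o(1))e^s\|v\|^2$.

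Theorem 3 gives (i) and $\|w\|\sim\psi(s)$. By l'Hôpital's rule and (16),
$$\lim s\psi'/\psi=\lim\log\psi/\log s\in[1/p,1/H].$$
Call this limit $1/D$. Then $\psi(s)\sim\psi(\log t)$, which proves (ii). It also shows that $\mu=0$ and that $\mathrm d\log\psi$ is comparable to $\mathrm ds/s$.

Outside the set $S$ of Lemma 11 we have $tR\to1$ and
$$t\sim T\sim e^s\psi'^2\sim\frac{\|w\|^2}{D^2s^2L}.$$
There also $v/\psi'\to\bar w$, by (5). This is (2).

It remains to show that $t(S)$ is thin. We know that $\int_S\mathrm ds/s<\infty$. Where $t\ge T/2$, (14) gives $\mathrm dt/(t\log t)\le C\,\mathrm ds/s$. The open set where $t<T/2$ is eventually contained in $S$, so its components are bounded. At both ends of each late component $t=T/2$. The increase of $\log\log t$ over the component therefore equals that of $\log\log(T/2)$, which is at most $C\int\mathrm ds/s$. Summing over components proves thinness.

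For descent, call a step exceptional if almost all of its time interval lies in $t(S)$. These steps form a thin set. Within a late step, $L$ changes by a factor $1+o(1)$, and
$$\dot s=(1+o(1))\|\nabla L(w_k)\|^2/L_k.$$
So (2) transfers from any good time in the step to the iterate $k$. □

*Proof of Corollary 2.* Each listed operation is definable and smooth, and its value and first two derivatives are polynomially bounded. Composition preserves these properties. The block $(\mathsf g,\mathsf b)$ is a head of degree one, so Theorem 1 applies.

If $A$ is untied, then $(A,\mathsf g,\mathsf b)$ is a head of degree two. The normalised state $\varphi$ is bounded, so we may take $p=2$. Hence $D=2$. By (16), the definable function $s/\psi(s)^2$ has a limit $\Gamma\in(0,\infty)$. There are finitely many $\psi$, so finitely many $\Gamma$. Substituting $\|w\|^2\sim(\log t)/\Gamma$ in (2) gives (3). □

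### A.6 The two examples

*Proof of Proposition 5.* (a) Take the margin $c\operatorname{arsinh}w$ with $c>0$, and start at $w_0>0$. Then $L\sim(2w)^{-c}$ and $\dot w\sim cL/w$. So $w$ is asymptotic to a constant times $t^{1/(c+2)}$, and $tR\to c/(c+2)$.

(b) Take the margin $a\,h(\theta)$, where $h(\theta)=\int_0^\theta(2+\sin y^2)\,\mathrm dy$, and start with $a,\theta>0$. Along the flow
$$\frac{\mathrm d(a^2)}{\mathrm d(\theta^2)}=\frac{h}{\theta h'}\in[\tfrac13,3].$$
So $a$, $\theta$ and $h$ are comparable, and they tend to infinity. The derivative of $s$ in the margin tends to $1$, and its second derivative tends to $0$. Hence $\mathrm d(\theta^2)/\mathrm ds$ lies between two positive constants, and
$$\kappa:=\|\nabla q\|^2=(1+o(1))(h^2+a^2h'^2)$$
is comparable to $s$, with $\mathrm d\log\kappa/\mathrm ds$ bounded.

Over one period of $\sin\theta^2$, the values $a$ and $h$ change by a factor $1+o(1)$, while $h'$ sweeps $[1,3]$. So $\log\kappa$ oscillates by at least a fixed $c_0>0$ in every late period.

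Since $t'=e^s/\kappa$, the quantity $Y=tR=te^{-s}\kappa$ lies between two positive constants. It satisfies
$$(\log Y)'=1/Y-1+(\log\kappa)'.$$
In particular $Y$ is Lipschitz in $s$. If $|Y-1|\le2\epsilon$ held throughout a period, $\log\kappa$ would oscillate there by only $O(\epsilon)$. For small $\epsilon$ this is impossible. So every late period contains an interval of fixed length on which $|Y-1|\ge\epsilon$. The claim follows from $\mathrm d\log t=\mathrm ds/Y$. □

## B THE BOUNDARY OF EACH CLAIM

**The exceptional set.** The direction, the growth law and the margin constant $\Gamma$ are true limits. The statements (2) and (3) are proved only outside a thin set. We have neither a proof that this set can be taken bounded nor a definable counterexample.

**The start and the step.** Separation is a hypothesis, and we do not prove that training reaches it. Any separated iterate can serve as $w_0$, and $\eta_0$ depends on it. ReLU networks are covered under gradient flow only. Minibatches, momentum, adaptive methods and weight decay are not covered by Theorem 1.

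**What converges.** The direction is that of the whole weight vector. A block that grows more slowly than $\|w\|$ has limit zero in it, and we make no claim about that block's own direction. All results are asymptotic on a fixed finite dataset, and none bounds the time at which the asymptotic regime begins.
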